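# EXACT CONDITIONS FOR FENCHEL-LAGRANGE DUALITY IN CONCAVE VECTOR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study Tran Quoc Chien's canonical Fenchel-Lagrange dual of a feasible vector fractional program, under his positivity and concavity assumptions and for values in the interior of the prescribed range box. Sections 1 and 2 treat lower sets and an abstract ratio scheme. In Section 3 the dual optimal values are computed without a constraint qualification. This yields a necessary and sufficient condition for strong duality whenever some feasible value lies strictly above the lower corner of the box. Under the Fenchel-Slater qualification, strictly positive multipliers exist on a relatively open dense subset of the Pareto supremals, with no compactness assumption. For linear ratios on polyhedra, deciding strong duality is coNP-complete.

## 0. INTRODUCTION

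The main theorem of Tran Quoc Chien [6, Theorem 3.20] identifies the weak supremals of a vector fractional program with the weak infimals of its canonical dual, in which all objectives have strictly positive weights. Besides concavity it requires the Fenchel-Slater qualification and a density hypothesis,

$$\nu^w(\mathscr D^w)\cap\operatorname{cor}\Omega\subset\operatorname{lin}\nu^s(\mathscr D^s).\tag{D}$$

This says that bounds obtained with nonnegative weights are limits of bounds obtained with positive weights. For several objectives, (D) is verified in [6, Lemma 3.19] only under uniform bounds on the data.

Later conjugate duality for such programs, see Boţ, Chares and Wanka [3], uses Dinkelbach's parametrization [8] and a constraint qualification, and treats properly efficient solutions of the resulting convex problem. Weaker qualifications for convex problems are presented in [4]. For linear ratios, every efficient solution is proper on a bounded polyhedron (Choo [7]), but this can fail on an unbounded one (Huong and Yen [15]). These results concern individual solutions and do not determine the gap between the two optimal sets.

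We keep the dual and the concavity assumptions of [6], and prove the following for values in the interior of the range box.

1. With neither a qualification nor (D), the dual infimals are the supremals of an explicit extension of the primal program in which $0/0=+\infty$ (Theorem 3.7).
2. If some feasible value lies strictly above the lower corner of the box, strong duality is equivalent to a normality condition together with a growth condition (Theorem 3.11). Under the Fenchel-Slater qualification only the growth condition remains, and it involves only feasible sequences.
3. Hypothesis (D) is unnecessary for Pareto supremals. Under normality each of them is a dual infimal. Under the Fenchel-Slater qualification a relatively open dense set of them has strictly positive multipliers (Theorem 3.13).
4. For rational linear ratios on polyhedra, deciding strong duality is coNP-complete, and it is polynomial for a fixed number of objectives (Theorem 3.17).

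The third result extends to fractional programs the density theorem of Arrow, Barankin and Blackwell [1] for convex sets, see also [12]. Density theorems for proper points of nonconvex sets, such as [11], do not supply these multipliers, because a proper point may have none (Example 3.15(ii)).

The extension in the first result combines the homogenization of Charnes and Cooper [5] with Duffin's asymptotic feasibility [9]. Its proof uses Henig's idea of dilating the ordering cone [13]. The link between positive weights and closed conical hulls goes back to Benson [2].

## 1. OPTIMALITY CONCEPTS AND LOWER SETS

**1.1. Notations.** Let $I$ be a finite nonempty set. In $R^I$ we write $y\le y'$ and $y\ll y'$ for the weak and the strict inequality in all coordinates. The unit vectors are $e_n$, and $e$ is the vector of ones. The restriction of $y$ to $J\subset I$ is $y_J$, and $yq$ is the coordinatewise product. A *box* is a product of nonempty open intervals. The set of maximal points of $E$ is $\operatorname{Max}E$.

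A set $O$ is *lower* if $O-R^I_+=O$. If $O$ is open and lower, then $\overline O$ is lower, and $y\ll y'\in\overline O$ implies $y\in O$.

**1.2. Definition.** Let $G$ be a box, $\Omega=\overline G$ and $E\subset R^I$. A point $y$ of $\Omega\cap\overline{E-R^I_+}$ belongs to $\operatorname{Sup}^w_\Omega E$ if this set contains no $y'\gg y$. It belongs to $\operatorname{Sup}^s_\Omega E$, and is called a *Pareto supremal*, if it is maximal in this set. The set $\operatorname{Inf}^w_\Omega E$ is defined symmetrically. These are the notions of [6].

Let $O$ be any open lower set which agrees on $G$ with $E-\operatorname{int}R^I_+$. The definitions give

$$\begin{gathered}G\cap\operatorname{Sup}^w_\Omega E=G\cap\partial O,\qquad G\cap\operatorname{Sup}^s_\Omega E=G\cap\operatorname{Max}\overline O,\\ G\cap\operatorname{Inf}^w_\Omega E=G\cap\partial\big(\overline{E+R^I_+}\big).\end{gathered}\tag{1}$$

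In the rest of this section $O$ is an open lower set and $M=\operatorname{Max}\overline O$.

**1.3. Lemma.** Let $V$ be a neighbourhood of $y^0\in M$. There is $\alpha\ll y^0$ such that $Q=\overline O\cap(\alpha+R^I_+)$ is a compact subset of $V$. Each point of $Q$ lies below a point of $M\cap Q$.

*Proof.* Let $V$ contain the closed cube with centre $y^0$ and radius $\rho>0$. No point $y^0+\rho e_n$ lies in $\overline O$. Hence, for some $0<\varepsilon<\rho$, no point $y^0-\varepsilon e+\rho e_n$ does. For $\alpha=y^0-\varepsilon e$ the set $Q$ is then contained in the cube. Given $y\in Q$, a maximizer of the coordinate sum on $\overline O\cap(y+R^I_+)$ belongs to $M\cap Q$. ∎

**1.4. Definition.** A box $U$ is *regular* for $O$ if, for all $y$, all $j\in I$ and all $s,t>0$,

$$y-se_j\in O\cap U\quad\text{and}\quad y+te_j\in\overline O\cap U\quad\Longrightarrow\quad y\in O.\tag{2}$$

The set $O$ is *densely regular* if every open set meeting $M$ contains a regular box meeting $M$.

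**1.5. Proposition.** Let $O$ be densely regular. Then all $y$ in some relatively open dense subset of $M$ have the following property for every $n\in I$:

$$\text{there are } z\le y \text{ and } s>0 \text{ with } z\notin O \text{ and } z-se_n\in O.\tag{3}$$

*Proof.* Fix $n$ and a regular box $U$ meeting $M$. It suffices to find a nonempty relatively open subset of $M\cap U$ on which (3) holds. Apply Lemma 1.3 at a point of $M\cap U$ to obtain $\alpha$ and $Q\subset U$. For $J\subset I$ put

$$y^J=(y_J,\alpha_{I\setminus J}),\qquad O_J=\{y:y^J\in O\}.$$

The sets $O_J$ are open. Among the points $y^1\in M$ with $y^1\gg\alpha$, choose one lying in as many of them as possible. By Lemma 1.3 there is $\beta$ with $\alpha\ll\beta\ll y^1$ such that all points of

$$M'=\{y\in M:y\gg\beta\}\subset U$$

lie in exactly the same sets $O_J$ as $y^1$.

Consider the pairs $(J,y)$ satisfying

$$n\notin J,\qquad y\in\overline O,\qquad y\gg\beta,\qquad y\in O_J\setminus O_{J\cup\{n\}}.$$

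One exists with $J=I\setminus\{n\}$. Indeed, start from a point strictly between $\beta$ and $y^1$ and increase its $n$-th coordinate until it reaches $\partial O$. This happens because $Q$ is bounded.

Take a pair with $|J|$ least, and take $y^*\in M$ with $y^*\ge y$. Then $y^*\in M'$ and $y^*\notin O_{J\cup\{n\}}$. Suppose that $t=y^*_j-y_j>0$ for some $j\in J$. The point $z=y^{J\cup\{n\}}$ is not in $O$, and both $z+te_j$ and $z-(y_j-\alpha_j)e_j$ lie in $Q\subset U$. By (2) the last point is not in $O$, so $y\notin O_{(J\setminus\{j\})\cup\{n\}}$. Also $y\in O_{J\setminus\{j\}}$, since $O$ is lower. This contradicts the choice of $J$.

Thus $y^*_J=y_J$, and $y^*\in O_J\setminus O_{J\cup\{n\}}$. Consequently every $y\in M'$ belongs to this difference, and satisfies (3) with $z=y^{J\cup\{n\}}$ and $s=y_n-\alpha_n$. ∎

## 2. ABSTRACT RATIO SCHEME

**2.1. Basic assumptions.** A *ratio cone* is a closed convex cone $C\subset R^I\times R^I_+$ which contains $(-R^I_+)\times\{0\}$ and some point $(p,q)$ with $q\gg0$. For $c=(p,q)$ put

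$$h(c,y)=p-yq,\qquad O(C)=\{y: h(c,y)\gg0\text{ for some }c\in C\}.$$

The map $h$ is linear in $c$. The set $O(C)$ is open and lower, but in general not convex.

We shall repeatedly use the following result of Fan, Glicksberg and Hoffman [10].

**2.2. Theorem.** (Alternative.) Let finitely many real concave functions be given on a nonempty convex subset of a linear space. If there is no point at which all are positive, then some combination of them with nonnegative coefficients, not all zero, is everywhere nonpositive.

**2.3. Proposition.** For every ratio cone $C$ the set $O=O(C)$ is densely regular.

*Proof.* We use induction on $|I|$. Let the open set $V$ meet $M=\operatorname{Max}\overline O$.

(i) For $B\subset I$ let $\Gamma_B$ be the set of all $y$ such that $(yq,q)\in C$ for some $q\ge0$ with coordinate sum $1$ and support contained in $B$. These sets are closed and lower, and $\Gamma_\emptyset=\emptyset$.

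We have $\overline O\subset\Gamma_I$. Indeed, let $h(c,y)\gg0$ with $c=(p,q)\in C$. Adding to $c$ a small element of $C$, we may assume $q\gg0$. Then $(yq,q)=c-(h(c,y),0)\in C$, and we normalize.

Choose $y^0\in M\cap V$ lying in as few sets $\Gamma_B$ as possible. Let $V'\subset V$ be an open neighbourhood of $y^0$ which misses every $\Gamma_B$ not containing $y^0$. All points of $M\cap V'$ then lie in the same sets $\Gamma_B$ as $y^0$. By Lemma 1.3 there is a box $U\subset V'$ around $y^0$ such that each point of $\overline O\cap U$ lies below a point of $M\cap V'$. Fix $B$ minimal under inclusion with $y^0\in\Gamma_B$. Then $B\neq\emptyset$, and

$$\text{for each }y\in\overline O\cap U\text{ there is }q\ge0\text{ with support exactly }B\text{ and }(yq,q)\in C.\tag{4}$$

(ii) The implication (2) holds in $U$ for $j\in B$. Indeed, (4) at $y+te_j$ gives $c\in C$ with $h(c,y)=tq_je_j$ and $q_j>0$. Since $y-se_j\in O$, some $c'\in C$ has $h_n(c',y)>0$ for all $n\ne j$. Hence $h(c'+\tau c,y)\gg0$ for large $\tau$. If $B=I$, in particular if $|I|=1$, the proof is finished.

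(iii) Let $I'=I\setminus B\ne\emptyset$. Let $C'$ be the closure of the projection of $C$ on the coordinates $(p_{I'},q_{I'})$. It is a ratio cone. Put $O'=O(C')$. Projection maps $O$ into $O'$ and $\overline O$ into $\overline{O'}$. We claim that

$$y\in\overline O\cap U,\quad y'\in\overline{O'}\quad\Longrightarrow\quad(y_B,y')\in\overline O.\tag{5}$$

Put $y^\varepsilon=(y_B,y')-\varepsilon e$ with $\varepsilon>0$. Some $c'\in C$ has $h_n(c',y^\varepsilon)>0$ for all $n\in I'$. The point $c=(yq,q)$ from (4) satisfies $h(c,y^\varepsilon)=\varepsilon q$. So $h(c'+\tau c,y^\varepsilon)\gg0$ for large $\tau$. Letting $\varepsilon\downarrow0$ proves (5).

(iv) Write $U=U_B\times U_{I'}$. By (5), $y^0_{I'}\in\operatorname{Max}\overline{O'}$. By induction, $U_{I'}$ contains a box $U'$ which is regular for $O'$ and contains a point $y^1\in\operatorname{Max}\overline{O'}$. We show that $U_B\times U'$ is the required box.

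It contains $\tilde y=(y^0_B,y^1)$, which lies in $\overline O$ by (5). If $\tilde y\notin M$, then $\tilde y+te_n\in\overline O\cap U$ for some $n$ and some $t>0$. For $n\in I'$ this contradicts the maximality of $y^1$. For $n\in B$, (5) gives $y^0+te_n\in\overline O$, which is also impossible. So the box meets $M$.

It remains to check (2) in this box for $j\in I'$. The premises of (2) and the regularity of $U'$ give $y_{I'}\in O'$. For small $\varepsilon>0$ we thus have $y_{I'}+\varepsilon e\in O'$ and $y-se_j+\varepsilon e\in O\cap U$. By (5), $y+\varepsilon e\in\overline O$. Hence $y\in O$. ∎

**2.4. Theorem.** (Positive Weights.) Let $C$ be a ratio cone. For every $y$ in some relatively open dense subset of $\operatorname{Max}\overline{O(C)}$ there is $r\gg0$ with $\langle r,h(c,y)\rangle\le0$ for all $c\in C$.

*Proof.* By Propositions 1.5 and 2.3 we may assume (3) for every $n$. Fix $n$ and the corresponding $z$. Theorem 2.2 gives a nonzero $r^{(n)}\ge0$ with $\langle r^{(n)},h(\cdot,z)\rangle\le0$ on $C$. Some $c\in C$ has $h_m(c,z)>0$ for all $m\neq n$, so $r^{(n)}_n>0$. Since $z\le y$, we have $h(\cdot,y)\le h(\cdot,z)$ on $C$. Take $r=\sum_nr^{(n)}$. ∎

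## 3. FENCHEL-LAGRANGE DUALITY FOR THE FRACTIONAL PROGRAM

**3.1. Basic assumptions.** Let $X$ and $Z$ be real linear spaces with algebraic duals $X^*$ and $Z^*$. Let $Z$ be ordered by a convex cone $Z_+\ni0$, with dual cone $Z^*_+$. Let $I=\{1,\dots,N\}$, let $G=\prod_n(a_n,b_n)$ be a box, possibly unbounded, and let $\Omega=\overline G$. The indices $(n,k)$ run over $n\in I$ and $1\le k\le K(n)$.

The following assumptions hold throughout the section.

(i) The map $g:S\to Z$ is concave on a convex set $S\subset X$.

(ii) The real functions $u_{nk}$ and $v_{nk}>0$ are defined on a convex set $D_{nk}\subset S$, and $u_{nk}-y_nv_{nk}$ is concave there for all $y\in\Omega$.

(iii) The feasible set $\mathscr F=\{x\in\bigcap D_{nk}:g(x)\in Z_+\}$ is nonempty.

The set $D_{nk}$ is the set $S\cap U_{nk}\cap V_{nk}$ of [6]. The primal program maximizes $f=(u_n/v_n)_{n\in I}$ on $\mathscr F$, where $u_n=\sum_ku_{nk}$ and $v_n=\sum_kv_{nk}$. Put

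$$A=\{y\in G:y\ll f(x)\text{ for some }x\in\mathscr F\}.$$

Thus $A\ne\emptyset$ means that $f(x)\gg a$ for some feasible $x$. This is automatic if $\Omega=R^N$.

**3.2. Canonical dual.** As in [6, Definition 3.13], let $\mathscr L$ consist of the families $d=(\bar x^{nk},\bar z^{nk},r_n,s_{nk})$ with

$$\bar x^{nk}\in X^*,\quad\bar z^{nk}\in Z^*_+,\quad r_n>0,\quad s_{nk}\in R,\quad\sum\bar x^{nk}=0,\quad\sum s_{nk}=0$$

for which all the numbers

$$L_n(d)=\max\Big\{a_n,\ \max_k\sup_{x\in D_{nk}}\frac{\langle\bar x^{nk},x\rangle+r_nu_{nk}(x)+\langle\bar z^{nk},g(x)\rangle-s_{nk}}{r_nv_{nk}(x)}\Big\}$$

are finite. Put $T=G\cap(L(\mathscr L)+R^N_+)$. Values of $L$ outside $\Omega$ contribute nothing to $T$. By *strong duality* we mean the conclusion of [6, Theorem 3.20]:

$$G\cap\operatorname{Sup}^w_\Omega f(\mathscr F)=G\cap\operatorname{Inf}^w_\Omega L(\mathscr L).$$

**3.3. Limit ratios.** Let $P$ be the space of all families $w=(x_{nk},z_{nk})$ of elements of $X\times Z$, with the weak topology defined by its algebraic dual $P^*$. Define a convex set and a linear map $P\to P$ by

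$$W=\{w:x_{nk}\in D_{nk},\ g(x_{nk})-z_{nk}\in Z_+\text{ for all }n,k\},\qquad\pi(w)=(x_{nk}-x_{11},z_{nk})_{n,k}.$$

For $w\in W$ let $\Phi(w)=(p,q)$, where $p_n=\sum_ku_{nk}(x_{nk})$ and $q_n=\sum_kv_{nk}(x_{nk})$. The points of $W$ with $\pi(w)=0$ are the families $w_x=(x,0)_{n,k}$ with $x\in\mathscr F$. We write $\Phi(x)=\Phi(w_x)=(u(x),v(x))$.

Let $\mathscr R$ be the set of nonzero $c\in R^{2N}$ such that

$$t_i\Phi(w_i)\to c,\qquad t_i\pi(w_i)\to0$$

for some net with $t_i>0$ and $w_i\in W$. Let $\mathscr R_0\subset\mathscr R$ be the set of nonzero limits of sequences $t_j\Phi(x_j)$ with $t_j>0$ and $x_j\in\mathscr F$. For $c=(p,q)\in\mathscr R$ put

$$J(c)=\{n:p_n=q_n=0\},\qquad\hat f_n(c)=\begin{cases}p_n/q_n,&q_n>0,\\+\infty,&q_n=0\le p_n,\\-\infty,&q_n=0>p_n.\end{cases}$$

The set $J(c)\neq I$ lists the objectives whose numerator and denominator both become negligible. Observe that $y\le\hat f(c)$ is equivalent to $h(c,y)\ge0$, and that

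$$y\ll\hat f(c)\quad\Longrightarrow\quad h_n(c,y)>0\ \ (n\notin J(c)),\qquad h_n(c,y)=0\ \ (n\in J(c)).\tag{6}$$

Finally, put

$$\hat A=\{y\in G:y\ll\hat f(c)\text{ for some }c\in\mathscr R\},$$

and define $\hat A_0$ in the same way from $\mathscr R_0$. These sets are open, and $A\subset\hat A_0\subset\hat A$.

**3.4. Lemma.** For $y\in G$ and $r\in R^N_+$ the following are equivalent.

(a) Some $\ell\in P^*$ satisfies $\langle r,h(\Phi(w),y)\rangle+\ell(\pi(w))\le0$ on $W$.

(b) There are $\bar x^{nk}\in X^*$ with sum zero and $\bar z^{nk}\in Z^*_+$ such that

$$\sum_{n,k}\sup_{x\in D_{nk}}\big[\langle\bar x^{nk},x\rangle+r_n(u_{nk}(x)-y_nv_{nk}(x))+\langle\bar z^{nk},g(x)\rangle\big]\le0.$$

In this case we call $r$ *admissible at* $y$, and

$$\langle r,h(c,y)\rangle\le0\quad\text{for all }c\in\mathscr R.\tag{7}$$

Moreover, $y\in T$ if and only if some $r\gg0$ is admissible at $y$.

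*Proof.* The functionals $\ell\circ\pi$ are exactly those of the form $\sum(\langle\bar x^{nk},x_{nk}\rangle+\langle\bar z^{nk},z_{nk}\rangle)$ with $\sum\bar x^{nk}=0$. In $W$, each $z_{nk}$ ranges over $g(x_{nk})-Z_+$. So (a) forces $\bar z^{nk}\in Z^*_+$, and for such multipliers the supremum in (a) is the sum in (b). Passing to the limit in (a) gives (7).

The last assertion is [6, Lemma 3.14]. Indeed, $L(d)\le y$ says that each supremum in (b) is at most $s_{nk}$. Such numbers with sum zero exist exactly when the inequality in (b) holds. ∎

**3.5. Constraint qualifications.** Put $D=\bigcap D_{nk}$, and let icr denote the intrinsic core. The *Fenchel-Slater qualification* of [6] requires that $\bigcap\operatorname{icr}D_{nk}\ne\emptyset$, that $\operatorname{icr}Z_+\ne\emptyset$, and that each nonzero $\bar z\in Z^*_+$ be positive somewhere on $g(D)$.

Only the following consequence will be used.

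(MP) *Multiplier Property:* if $y\in G$, $r\in R^N_+$ and $\langle r,h(\Phi(x),y)\rangle\le0$ on $\mathscr F$, then $r$ is admissible at $y$.

**3.6. Lemma.** The Fenchel-Slater qualification implies (MP).

*Proof.* This is the classical multiplier argument in algebraic form. We use two standard consequences of the Hahn-Banach theorem, see [14]. Let $E$ be convex with nonempty intrinsic core. If $0\notin\operatorname{icr}E$, some nonzero linear functional is nonpositive on $E$. If $0\in\operatorname{icr}E$ and $\omega:E\to R\cup\{+\infty\}$ is concave with $\omega(0)\le0$, then $\omega+\ell\le0$ on $E$ for some linear $\ell$.

Take $x^0\in\bigcap\operatorname{icr}D_{nk}$ and $z^0\in\operatorname{icr}Z_+$. We first show that $\zeta^0=g(x^0)-z^0$ lies in the intrinsic core of the convex set $E=g(D)-Z_+$. Let $\zeta=g(x)-z$ with $x\in D$ and $z\in Z_+$. Choose $\tau>0$ with $x'=x^0+\tau(x^0-x)\in D$. By concavity, $z'=(1+\tau)g(x^0)-\tau g(x)-g(x')\in Z_+$. Now

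$$\zeta^0+\lambda\tau(\zeta^0-\zeta)=(1-\lambda)g(x^0)+\lambda g(x')-[z^0+\lambda\tau(z^0-z)-\lambda z'].$$

For small $\lambda>0$ the bracket is in $Z_+$, so this point is in $E$. Thus $\zeta^0\in\operatorname{icr}E$. A functional nonpositive on $E$ belongs to $Z^*_+$, and is therefore zero by the qualification. Hence $0\in\operatorname{icr}E$.

Let $y$ and $r$ be as in (MP), and put $\varphi_{nk}=r_n(u_{nk}-y_nv_{nk})$. Apply the second fact to

$$\omega(\zeta)=\sup\Big\{\sum\varphi_{nk}(x):x\in D,\ g(x)-\zeta\in Z_+\Big\}.$$

We obtain $\bar z\in Z^*_+$ with $\sum\varphi_{nk}+\bar z\circ g\le0$ on $D$. Split $\bar z$ into equal parts $\bar z^{nk}$ and put $\psi_{nk}=\varphi_{nk}+\bar z^{nk}\circ g$.

The set $E'=\{(x_{nk}-x)_{n,k}:x_{nk}\in D_{nk},\ x\in X\}$ has $0$ in its intrinsic core, by the choice of $x^0$. Apply the second fact on $E'$ to

$$\omega'(\xi)=\sup\Big\{\sum\psi_{nk}(x+\xi_{nk}):x+\xi_{nk}\in D_{nk}\text{ for all }n,k\Big\}.$$

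We obtain $\bar x^{nk}$ such that $\sum[\psi_{nk}(x_{nk})+\langle\bar x^{nk},x_{nk}-x\rangle]\le0$ for all $x_{nk}\in D_{nk}$ and all $x\in X$. This forces $\sum\bar x^{nk}=0$ and gives 3.4(b). ∎

**3.7. Theorem.** (Dual Values.) Under the assumptions 3.1 alone,

$$G\setminus\overline T=\hat A\qquad\text{and}\qquad G\cap\operatorname{Inf}^w_\Omega L(\mathscr L)=G\cap\partial\hat A.$$

If (MP) holds, then $\hat A=\hat A_0$.

*Proof.* By (6) and (7), $\hat A$ misses $T$. Being open, it misses $\overline T$.

Conversely, let $y\in G\setminus\overline T$, and choose $y'\in G\setminus T$ with $y'\gg y$. Put $H_n(w)=h_n(\Phi(w),y')$ and $H=\sum_nH_n$. For $\varepsilon>0$ and a finite set $\Lambda\subset P^*$, consider on $W$ the concave functions

$$H_n+\varepsilon H\quad(n\in I),\qquad\varepsilon H\pm\ell\circ\pi\quad(\ell\in\Lambda).$$

Every nontrivial nonnegative combination of them has the form $\sum r_nH_n+\ell'\circ\pi$ with $r\gg0$. Since $y'\notin T$, no such combination is nonpositive on $W$. By Theorem 2.2 all these functions are positive at some $w=w(\varepsilon,\Lambda)\in W$.

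Put $t=1/\|\Phi(w)\|$. Then $|tH(w)|\le\kappa$, where $\kappa$ depends only on $y'$. Hence

$$h(t\Phi(w),y')\ge-\varepsilon\kappa e,\qquad|\ell(t\pi(w))|\le\varepsilon\kappa\quad(\ell\in\Lambda).$$

Direct the pairs $(\varepsilon,\Lambda)$ by decreasing $\varepsilon$ and increasing $\Lambda$. Then $t\pi(w)\to0$, and a subnet of the unit vectors $t\Phi(w)$ converges to some $c$. We have $c\in\mathscr R$ and $h(c,y')\ge0$. Thus $y\ll y'\le\hat f(c)$, and $y\in\hat A$. The second equality follows from (1).

Under (MP), repeat the argument on the convex set $\mathscr F$ with $\Lambda=\emptyset$. A combination nonpositive on $\mathscr F$ would again give $y'\in T$. The resulting $c$ lies in $\mathscr R_0$. ∎

**3.8. Definition.** A set $J\subset I$ is *free* if for every $y\in G$ there is $x\in\mathscr F$ with $f_n(x)>y_n$ for all $n\in J$. The empty set is free. For $\Omega=R^N$, a nonempty $J$ is free exactly when $\min_{n\in J}f_n$ is unbounded above on $\mathscr F$.

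A point $c\in\mathscr R$ is *relevant* if $\hat f(c)\gg a$, that is, if $y\ll\hat f(c)$ for some $y\in G$. We introduce three conditions.

(NC) *Normality Condition:* if $c\in\mathscr R$, $x\in\mathscr F$, $y\in G$ and $h(c+\Phi(x),y)\gg0$, then $y\in A$.

(GC) *Growth Condition:* $J(c)$ is free for every relevant $c\in\mathscr R$.

(GC$_0$) The same for every relevant $c\in\mathscr R_0$.

Part (b) of the next lemma shows that (NC) can hold without any interiority assumption.

**3.9. Lemma.** Condition (NC) holds in each of the following cases.

(a) Property (MP) holds.

(b) The spaces $X$ and $Z$ are finite-dimensional, $Z_+$ and all $D_{nk}$ are closed, and $u_{nk},v_{nk},g$ are continuous on $D_{nk}$. For at least one pair $(n,k)$ there is $\gamma>0$ with $v_{nk}(x)\ge\gamma(1+\|x\|)$ on $D_{nk}$.

*Proof.* (a) Let $y\in G\setminus A$. Theorem 2.2 and (MP) give a nonzero $r\ge0$ admissible at $y$. By (7), $\langle r,h(c+\Phi(x),y)\rangle\le0$, so the premise of (NC) fails.

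(b) Let $c,x,y$ be as in (NC). Since $P$ is finite-dimensional, $c$ is given by a sequence $(t_j,w_j)$. The growth assumption shows that $t_j$ and one $X$-component of $t_jw_j$ are bounded. As $t_j\pi(w_j)\to0$, the whole of $t_jw_j$ is bounded. Along a subsequence, $t_j\to t\geq 0$ and

$$(t_jw_j+w_x)/(t_j+1)\to w'.$$

The set $W$ is closed and convex, and $\pi(w')=0$. So $w'=w_{x'}$ with $x'\in\mathscr F$. Concavity and continuity give $h(\Phi(x'),y)\ge h(c+\Phi(x),y)/(t+1)\gg0$. ∎

**3.10. Lemma.** Assume (NC). Let $c\in\mathscr R$, $y\in G$ and $y\ll\hat f(c)$. If some $x\in\mathscr F$ has $f_n(x)>y_n$ for all $n\in J(c)$, then $y\in A$.

*Proof.* By (6), $h(\tau c+\Phi(x),y)\gg0$ for large $\tau$, and $\tau c\in\mathscr R$. ∎

**3.11. Theorem.** (Sup$^w$-Inf$^w$ Strong Duality.) Assume 3.1 and $A\ne\emptyset$. Then

$$G\cap\operatorname{Sup}^w_\Omega f(\mathscr F)=G\cap\operatorname{Inf}^w_\Omega L(\mathscr L)$$

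if and only if (NC) and (GC) hold. Under (MP), in particular under the Fenchel-Slater qualification, the equality holds if and only if (GC$_0$) holds.

*Proof.* By (1) and Theorem 3.7, strong duality means $G\cap\partial A=G\cap\partial\hat A$. This is equivalent to $A=\hat A$. Indeed, if the boundaries agree in $G$, then $A$ is nonempty, open and closed in $\hat A$. The set $\hat A$ is connected, because any two of its points are joined within it through their coordinatewise minimum.

Suppose that $A=\hat A$. For fixed $c$ and $x$, the set of $y\in G$ with $h(c+\Phi(x),y)\gg0$ is open, and it misses $T$ by (7). So it is contained in $G\setminus\overline T=A$, which proves (NC). Next let $c$ be relevant, say $y'\ll\hat f(c)$ with $y'\in G$, and put $J=J(c)$. For every $y\in G$ the point $(y_J,y'_{I\setminus J})$ lies in $\hat A=A$. Thus $J$ is free. This proves (GC), and hence (GC$_0$).

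Conversely, (NC) and (GC) give $\hat A\subset A$ by Lemma 3.10. If (MP) and (GC$_0$) hold, Lemmas 3.9(a) and 3.10 give $\hat A_0\subset A$, and $\hat A=\hat A_0$ by Theorem 3.7. ∎

**3.12. Remark.** Under (MP), the left side of (D) is the set of $y\in G$ with a nonzero admissible weight, which is $G\setminus A$ by Theorem 2.2. So (D) says $G\setminus A\subset\overline T$, that is, $A=\hat A$. Thus Theorem 3.7 contains [6, Theorem 3.20]. When $A\ne\emptyset$, hypothesis (D) is equivalent to the conclusion of that theorem, and (GC$_0$) decides it from the primal data.

In [6, Lemma 3.19], the functions $u_{nk}-y_nv_{nk}$ are assumed bounded above and the $v_n$ are bounded away from zero. If $c=\lim t_j\Phi(x_j)$ is relevant, (6) then forces $\liminf t_j>0$, so $q\gg0$ and $J(c)=\emptyset$. That lemma therefore covers only cases in which (GC$_0$) is trivially satisfied.

For Pareto supremals no growth condition is needed.

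**3.13. Theorem.** (Duality at Pareto Supremals.) Assume 3.1 and put $M=G\cap\operatorname{Sup}^s_\Omega f(\mathscr F)$.

(a) If (NC) holds, then $M\subset\operatorname{Inf}^w_\Omega L(\mathscr L)$.

(b) If (MP) holds, then for every $y$ in some relatively open dense subset of $M$ there is $d\in\mathscr L$ with $L(d)\le y$. If such a $y$ equals $f(x)$ with $x\in\mathscr F$, then $L(d)=f(x)$, and this is a minimal point of $L(\mathscr L)$.

In particular, both conclusions hold under the Fenchel-Slater qualification, without (D).

*Proof.* (a) Let $y\in M$. Since $y\in\overline A$, by Theorem 3.7 it suffices to show that $y\notin\hat A$. Otherwise $y\ll y'\ll\hat f(c)$ for some $y'\in G$ and $c\in\mathscr R$. Put $J=J(c)$. For small $\varepsilon>0$ we have $y-\varepsilon e\in A$, so Lemma 3.10 gives $(y_J-\varepsilon e,y'_{I\setminus J})\in A$. Hence $(y_J,y'_{I\setminus J})\in\overline A$. As $J\ne I$, this contradicts the maximality of $y$.

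(b) Let $C$ be the closed convex cone generated by $\Phi(\mathscr F)$ and $(-R^N_+)\times\{0\}$. It is a ratio cone, and $A\subset O(C)$. If $y\in G\setminus A$, Theorem 2.2 gives a nonzero $r\ge0$ with $\langle r,h(\cdot,y)\rangle\le0$ on $\Phi(\mathscr F)$, and hence on $C$. Therefore $G\cap O(C)=A$, and $M=G\cap\operatorname{Max}\overline{O(C)}$ by (1). Theorem 2.4, (MP) and Lemma 3.4 now show that $T$ contains a relatively open dense subset of $M$.

For any $d\in\mathscr L$ and $x\in\mathscr F$, summing the inequalities which define $L(d)$ gives

$$\sum_nr_nv_n(x)\,(f_n(x)-L_n(d))\le0.$$

So $L(d)\le f(x)$ implies $L(d)=f(x)$. This proves the remaining assertions. ∎

We turn to special cases. Call the denominators *comparable* if all quotients $v_m/v_n$ are bounded on $\mathscr F$.

**3.14. Corollary.** Assume 3.1 and (MP).

(a) If the denominators are comparable and $A$ and $T$ are nonempty, then strong duality holds.

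(b) If $f(\mathscr F)$ lies in a compact subset of $G$, then strong duality holds if and only if the denominators are comparable.

*Proof.* (a) A relevant $c=(p,q)\in\mathscr R_0$ with $J(c)\ne\emptyset$ would have $q=0$, and hence $\hat f_n(c)=+\infty$ for all $n$. This would give $\hat A=G$ and $T=\emptyset$. So (GC$_0$) holds.

(b) Here $A\neq\emptyset$ and no nonempty set is free. Each $c=(p,q)\in\mathscr R_0$ has $p=\eta q$ for some $\eta\in G$. So $c$ is relevant, $q\ne0$ and $J(c)=\{n:q_n=0\}$. Thus (GC$_0$) says that $q\gg0$ throughout $\mathscr R_0$. Comparability implies this. Conversely, if $v_m(x_j)/v_n(x_j)\to\infty$, then a cluster point of $\Phi(x_j)/\|\Phi(x_j)\|$ has $q_n=0$. ∎

**3.15. Examples.** Let $X=R^2$, $\Omega=R^2$, $Z=\{0\}$, $K(n)=1$ and $S=D_{n1}=\mathscr F$. The Fenchel-Slater qualification holds in both examples.

(i) Let $\mathscr F=[-1,1]\times[1,\infty)$, $u=(x_1,-x_1)$ and $v=(x_2,1)$. Then

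$$A=\{y_1<0,\ y_2<1\}\cup\{0\le y_1<1,\ y_2<-y_1\}.$$

Besides multiples of the points $\Phi(x)$, the set $\mathscr R_0$ contains only the ray through $p=(0,0)$, $q=(1,0)$. Hence $\hat A=A\cup\{y_1<0\}$. The point $(-1,1)$ is a weak supremal but not a dual infimal, and the reverse holds for $(0,2)$. So strong duality can fail for two bounded linear ratios. The Pareto supremals form the disconnected set $\{(0,1)\}\cup\{(s,-s):0<s\le1\}$, and all of them are dual infimals.

(ii) Let $\mathscr F=[1,\infty)^2$, $u=(x_1,-x_1^2/x_2)$ and $v=(x_2,1)$. Then $f_1+f_2\le0$, and $f(1,x_2)\to0$ as $x_2\to\infty$. So $0$ is a Pareto supremal, and it even maximizes $y_1+y_2$ on $\overline A$. Yet $0\notin T$, since for $r\gg0$ we have $\langle r,u(1,x_2)\rangle>0$ for large $x_2$. Thus Theorem 3.13(b) cannot be extended to all of $M$, or even to all its proper points.

**3.16. Linear fractional programming.** Let $\mathscr F=\{x\in R^m:\Theta x\le\theta\}$ be a nonempty polyhedron, and let $u_n,v_n$ be affine with $v_n>0$ on $\mathscr F$. All data are rational. Take $\Omega=R^N$, $Z=\{0\}$, $K(n)=1$ and $S=D_{n1}=\mathscr F$. The Fenchel-Slater qualification holds, so strong duality is equivalent to (GC$_0$).

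Let $\Psi$ be the linear map with $\Psi(x,1)=(u(x),v(x))$, and put

$$\Pi=\{\Psi(\xi,\tau):\Theta\xi\le\tau\theta,\ \tau\ge0\}.$$

This cone is polyhedral, hence closed, and its points with $\tau>0$ are dense in it. Therefore $\mathscr R_0=\Pi\setminus\{0\}$.

**3.17. Theorem.** (Complexity.) For the programs 3.16, deciding strong duality is coNP-complete. For fixed $N$ it can be done in polynomial time.

*Proof.* We use the polynomial solvability of linear programming and the NP-completeness of satisfiability, see [16].

(i) *Freeness can be tested in polynomial time.* For $J\ne\emptyset$ consider the linear system

$$(p,q)\in\Pi,\qquad q_J=0,\qquad p_J\ge0,\qquad\sum_{n\in J}p_n=1.\tag{8}$$

If $J$ is free, take $x_j\in\mathscr F$ with $\min_{n\in J}f_n(x_j)\to\infty$, and divide $(u_J(x_j),v_J(x_j))$ by $\sum_{n\in J}u_n(x_j)$. A cluster point lies in the corresponding projection of $\Pi$, which is closed. So (8) is solvable.

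If $c=(p,q)$ solves (8), then $J$ is free exactly when the smaller set $J'=\{n\in J:p_n=0\}$ is free. One direction is clear. For the other, given $y$, take $x\in\mathscr F$ with $f_n(x)>y_n$ on $J'$. For large $t$ we have $h_n(tc+\Phi(x),y)>0$ on $J$, and $tc+\Phi(x)$ is a positive multiple of $\Phi(x')$ for some $x'\in\mathscr F$. Thus at most $N$ linear programs decide freeness.

(ii) *Upper bounds.* Relevance of $c$ and the set $J(c)$ depend only on the signs of the $2N$ coordinates of $c$. Since $\Pi$ is a cone, one linear program decides whether a given nonzero sign pattern occurs in it. A relevant pattern which occurs, and whose set $J(c)$ is not free, certifies the failure of (GC$_0$). Hence the problem is in coNP. For fixed $N$, all patterns, at most $9^N$ in number, can be examined.

(iii) *Hardness.* Take a formula in conjunctive normal form in the variables $1,\dots,\mu$. Let $i(\lambda)$ be the variable of the literal $\lambda$. Let $\mathscr F$ be the cone of all $(\xi,s,t)$ with

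$$\sum_{i=1}^\mu\xi_i=0,\qquad0\le s_\lambda\le t\ \text{ for all literals }\lambda,\qquad\sum_{\lambda\in\Delta}s_\lambda\ge t\ \text{ for all clauses }\Delta.$$

Take the $2\mu$ objectives given by $u_\lambda=\xi_{i(\lambda)}$ and $v_\lambda=1+s_\lambda$. Then $\Pi$ consists of the points

$$p_\lambda=\xi_{i(\lambda)},\qquad q_\lambda=\tau+s_\lambda,\qquad(\xi,s,t)\in\mathscr F,\ \tau\ge0.$$

A set $J$ of literals fails to be free exactly when it contains a literal of every variable. Indeed, in that case $\min_{\lambda\in J}f_\lambda\le0$, because $\sum\xi_i=0$. Otherwise we take $s=0$ and $t=0$, and let an omitted variable balance arbitrarily large values of the others.

Suppose that $c\in\Pi\setminus\{0\}$ and $J(c)$ is not free. Then $\xi=0$ and $\tau=0$, so $s\ne0$ and $t>0$. The support of $s$ meets every clause and omits a literal of every variable. It therefore extends to a satisfying assignment.

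Conversely, given a satisfying assignment, let $s$ be the indicator of its true literals, and take $t=1$, $\xi=0$, $\tau=0$. The resulting $c$ is nonzero and relevant. The set $J(c)$ consists of the false literals and is not free.

By Theorem 3.11, strong duality holds exactly when the formula is unsatisfiable. ∎
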